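# Subtrajectory Clustering: A Short Proof Without Packedness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the subtrajectory-clustering problem of Agarwal, Fox, Munagala, Nath, Pan, and Taylor (PODS 2018). For $\kappa$-packed trajectories with $m$ points in total and constant $\kappa$, their main theorem gives an $O(\log^2 m)$-approximation under the discrete Fréchet distance in $\tilde O(m^2)$ time.

We give a short, self-contained proof of a stronger statement: an $O(\log m)$-approximation can be computed in $O(m^2\log^3 m)$ time for arbitrary trajectories. The algorithm consists of one dynamic program and a greedy scan with a doubling price. Its only data structures are arrays.

**Keywords:** subtrajectory clustering; discrete Fréchet distance; threshold greedy algorithm

## 1 INTRODUCTION

Two vehicles with different origins and destinations may still follow the same road for most of their trips. Clustering whole trajectories misses this kind of structure, so one clusters *subtrajectories* instead, and summarizes each cluster by a point sequence called a *pathlet*. Agarwal *et al.* [1] turned this task into an optimization problem in which one pays for each pathlet, for the distance between each subtrajectory and its pathlet, and for each point left uncovered.

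Their main result [1, Theorem 5.11] concerns planar trajectories that are $\kappa$-packed for a constant $\kappa$, meaning that each has length at most $\kappa r$ inside every disk of radius $r$. For such inputs with $m$ points in total, it gives an $O(\log^2 m)$-approximation under the discrete Fréchet distance in $\tilde O(m^2)$ time. The $\tilde O$ hides factors polylogarithmic in $m$ and in the spread of the points.

Most of their proof serves two purposes. The first is to maintain the cluster with the best ratio of coverage to cost, using upper envelopes, segment trees, and a priority queue. The second is to make this maintenance cheap by permitting only $\tilde O(1)$ assignments per pathlet and trajectory. That step uses curve simplification, approximate range searching, a packing argument, and a Fréchet decision procedure for packed curves [10]. This paper shows that both steps can be avoided.

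### 1.1 Our Contributions

**A simpler proof.** We never look for the best cluster. We fix a price per point, scan the candidate pathlets, buy the clusters that are cheap at that price, and then double the price. Each candidate is rejected once per price, and there are at most $m$ purchases. With $O(m\log m)$ candidates and $O(\log m)$ prices, the entire algorithm therefore makes only $O(m\log^2 m)$ tests.

We can thus afford to perform every test from scratch in near-linear time. Nothing has to be updated after a purchase except the set of remaining points. Moreover, a pathlet may now have a near-linear number of possible assignments, and the usual Fréchet dynamic program supplies these for arbitrary curves.

**A stronger theorem.** The resulting statement, Theorem 3.6, implies [1, Theorem 5.11]. It improves the approximation factor to $O(\log m)$, removes the packedness assumption and the dependence on the spread, and holds in any metric space. The proof invokes no outside result. In particular, it bypasses the general pathlet-cover theorem [1, Theorem 4.2].

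### 1.2 Prior Work

We keep several ideas from Agarwal *et al.* [1]. They replace a pathlet by the nearest member of its cluster, cut clusters along Fréchet correspondences, round distances geometrically, and replace subtrajectories by longer ones. They also observe that, at a fixed coverage-cost ratio, the trajectories can be treated independently. We know of no other published proof of their theorem, and recent work [8] quotes it in its original form.

The closest later work is by van der Hoog, Ost, Rotenberg, and Rutschmann [12], who build on Buchin *et al.* [7]. Their candidates are the prefixes and suffixes of the nodes of a balanced tree, and they process all prefixes of a node with one dynamic program. Our candidates and our recurrence are essentially theirs, except that we record the earliest start of a match where they record the latest. Their approximation guarantee concerns the trade-off between the length and the cardinality of a single cluster, and they evaluate complete clusterings experimentally. The underlying two-piece decomposition of intervals is classical [3], as is the basic Fréchet recurrence [11].

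Replacing exact greedy choices by geometric thresholds is a standard technique in set cover [5, 9] and submodular maximization [4]. Our contribution is to show that this technique, combined with the ingredients above, makes the data structures and the packedness assumption of [1] unnecessary.

Finally, a separate line of work [2, 6, 8, 13] covers a curve by few centers of bounded complexity within a prescribed Fréchet radius. It gives bicriteria approximations for an objective different from the one studied here.

## 2 THE CLUSTERING MODEL

We use the model of [1]. The input is a set $\mathcal T$ of $n$ *trajectories*, each a nonempty finite sequence of points in $\mathbb R^2$. Input points are distinguished by their trajectory and position, even if their locations coincide. Let $\mathbb X$ be the set of input points, and put
$$m=|\mathbb X|,\qquad h=\lfloor\log_2 m\rfloor+1,\qquad\text{so that } m<2^h .$$
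For $T=\langle p_1,\dots,p_t\rangle$ and $i\le j$, the sequence $T(i,j)=\langle p_i,\dots,p_j\rangle$ is a *subtrajectory*. A *pathlet* is any nonempty finite sequence of points of the plane.

A *coupling*, or monotone correspondence, of two sequences of lengths $k$ and $\ell$ is a path of index pairs from $(1,1)$ to $(k,\ell)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$. Its *width* is the largest distance between two paired points. The *discrete Fréchet distance* $\mathsf{fr}$ is the minimum width of a coupling.

This distance satisfies the triangle inequality. Indeed, $\mathsf{fr}(A,B)\le r$ exactly when $A$ and $B$ can be stretched, by repeating points, into equally long sequences whose aligned entries are within distance $r$. Given such stretchings for $(A,B)$ and $(B,C)$, repeat aligned pairs until the two copies of $B$ agree, and apply the triangle inequality to each entry.

A *cluster* $(P,\mathcal R)$ consists of a pathlet $P$ and a set $\mathcal R$ of subtrajectories, at most one from each trajectory. It *covers* the points of these subtrajectories. A *clustering* $\mathcal C$ is a finite collection of clusters. As in [1], different clusters may have the same pathlet and may cover common points. Let $\tau(T)$ be the fraction of the points of $T$ that $\mathcal C$ leaves uncovered. Given $c_1,c_2,c_3\ge0$, the *subtrajectory-clustering problem* is to minimize
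$$c_1|\mathcal C|+c_2\sum_{T\in\mathcal T}\tau(T)+c_3\sum_{(P,\mathcal R)\in\mathcal C}\ \sum_{S\in\mathcal R}\mathsf{fr}(S,P).$$

**Normalization.** If $c_1=0$, making each trajectory its own pathlet costs nothing. Otherwise, divide the objective by $c_1$, and from now on measure all distances, including $\mathsf{fr}$, using $\delta(p,q)=(c_3/c_1)\|p-q\|$. Define the *penalty* of a point $p\in T$ and the *weight* of a cluster by
$$g(p)=\frac{c_2}{c_1|T|},\qquad w(P,\mathcal R)=1+\sum_{S\in\mathcal R}\mathsf{fr}(S,P).$$
The objective becomes
$$\mu(\mathcal C)=\sum_{(P,\mathcal R)\in\mathcal C}w(P,\mathcal R)+\sum_{p\text{ uncovered}}g(p).$$
We use only that $\delta$ is nonnegative and symmetric, has $\delta(p,p)=0$, and obeys the triangle inequality. Arithmetic operations and distance comparisons take constant time.

## 3 SUBTRAJECTORY CLUSTERING

We first choose $O(m\log m)$ candidate pathlets (Section 3.1) and list $O(m\log m)$ possible assignments for each (Section 3.2). We then describe the greedy scan (Section 3.3) and analyze it (Section 3.4).

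### 3.1 Candidate pathlets

Define *blocks* recursively. Every trajectory is a block. The *pivot* of a block $B$ is its $\lceil |B|/2\rceil$-th point. The parts of $B$ strictly before and strictly after the pivot are again blocks, if nonempty. Each part has at most $|B|/2$ points, so the recursion has at most $h$ levels. Blocks on one level are disjoint, and hence $\sum_B|B|\le mh$.

The *canonical pathlets* of a block $B$ are the $|B|$ subtrajectories of $B$ that begin or end at its pivot. There are at most $mh$ canonical pathlets in all.

The smallest block containing a subtrajectory $Q$ has its pivot in $Q$, since otherwise $Q$ would lie in one of its two parts. This pivot cuts $Q$ into a canonical prefix $Q^-$ and a canonical suffix $Q^+$, both of which include the pivot. In particular, every single input point is a canonical pathlet.

**Lemma 3.1.** *The points covered by a cluster $(P,\mathcal R)$ can be covered by at most two clusters with canonical pathlets and total weight at most $4\,w(P,\mathcal R)$.*

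*Proof.* We may assume $\mathcal R\ne\emptyset$. Let $Q\in\mathcal R$ minimize $\mathsf{fr}(Q,P)$. Every $S\in\mathcal R$ satisfies
$$\mathsf{fr}(S,Q)\le\mathsf{fr}(S,P)+\mathsf{fr}(P,Q)\le2\,\mathsf{fr}(S,P).$$
Cut an optimal coupling of $S$ and $Q$ at a pair containing the common point of $Q^-$ and $Q^+$, keeping that pair in both halves. This gives a prefix $S^-$ and a suffix $S^+$ whose union is $S$, with $\mathsf{fr}(S^\pm,Q^\pm)\le2\,\mathsf{fr}(S,P)$. The clusters $(Q^-,\{S^-:S\in\mathcal R\})$ and $(Q^+,\{S^+:S\in\mathcal R\})$ cover the required points, and their total weight is at most $2+4\sum_{S\in\mathcal R}\mathsf{fr}(S,P)$. □

### 3.2 Approximate distances

Let $\Gamma=\{2^{-h},2^{-h+1},\dots,2^{h}\}$ be the set of *radii*. Among the subtrajectories that lie within a given radius of a pathlet and end at the same point, it suffices to keep the longest.

**Lemma 3.2.** *In $O(m^2h^2)$ total time, one can compute a list $L(P,r)$ of at most $m$ subtrajectories, each stored by its endpoints, for every canonical pathlet $P$ and every $r\in\Gamma$, such that:*

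*(i) every $S\in L(P,r)$ has $\mathsf{fr}(S,P)\le r$;*

*(ii) every subtrajectory $S$ with $\mathsf{fr}(S,P)\le r$ is contained in a member of $L(P,r)$.*

*Proof.* Fix $r$, a block $B$, and a trajectory $T=\langle p_1,\dots,p_t\rangle$. Let $q_1,q_2,\dots$ be the points of $B$ from the pivot onward, and put $P_a=\langle q_1,\dots,q_a\rangle$. Let $s(a,j)$ be the least $i\le j$ with $\mathsf{fr}(T(i,j),P_a)\le r$, or $\infty$ if there is none. With $s(a,0)=\infty$, we have
$$s(a,j)=\begin{cases}\infty&\text{if }\delta(q_a,p_j)>r,\\ \min\{j,\ s(1,j-1)\}&\text{if }\delta(q_a,p_j)\le r\text{ and }a=1,\\ \min\{s(a-1,j),\ s(a-1,j-1),\ s(a,j-1)\}&\text{otherwise.}\end{cases}$$
This holds because a coupling ending with $(q_a,p_j)$ either consists of that pair alone or extends a shorter coupling by one step.

Add $T(s(a,j),j)$ to $L(P_a,r)$ for every $T$ and $j$ with $s(a,j)<\infty$. The list receives at most one entry per input point, and (i) and (ii) follow from the definition of $s$. The remaining canonical pathlets of $B$ end at the pivot, and are handled in the same way with all sequences reversed.

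Over all trajectories, this takes $O(|B|m)$ time for each block and radius. The time bound follows from $\sum_B|B|\le mh$ and $|\Gamma|=2h+1$. □

### 3.3 Greedy set cover

The algorithm maintains a set $U$ of *live* points, initially $\mathbb X$. Write $u(S)=|S\cap U|$ for the current number of live points of a subtrajectory $S$. For each *price* $\lambda=2^{-h},2^{-h+1},\dots,1$ in turn, run the following *phase*.

1. *Abandon* every live point $p$ with $g(p)\le\lambda$: pay $g(p)$ and remove $p$ from $U$.
2. For each canonical pathlet $P$, repeat the following *test* until it fails.
   - Call an entry $S$ of a list $L(P,r)$ *affordable* if $r\le\lambda\,u(S)$. From each trajectory that has an affordable entry in some list of $P$, select one with the largest $u(S)$. Let $\mathcal A$ be the set of selected entries.
   - If $\lambda\sum_{S\in\mathcal A}u(S)<1$, the test fails. Otherwise *buy* $(P,\mathcal A)$: add it to the output, pay its weight, and remove the points it covers from $U$.

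### 3.4 Analysis

**Running time.** It suffices to count the tests.

**Lemma 3.3.** *The algorithm takes $O(m^2h^3)$ time.*

*Proof.* A successful test removes a live point, so at most $m$ tests succeed. Each canonical pathlet fails once per phase, so at most $mh(h+1)$ tests fail.

To perform a test, count the live points in every prefix of every trajectory, in $O(m)$ time. Each $u(S)$ is a difference of two such counts, so one pass over the lists of $P$ completes the test in $O(mh)$ time. The tests thus take $O(m^2h^3)$ time, which dominates Step 1 and the computation of the lists. □

**Approximation factor.** The next lemma shows that, after a phase, no cluster with a canonical pathlet has many live points relative to its weight.

**Lemma 3.4.** *At the end of the phase with price $\lambda$, every cluster $(P,\mathcal R)$ with $P$ canonical satisfies*
$$\lambda\sum_{S\in\mathcal R}u(S)\ <\ 1+2\sum_{S\in\mathcal R}\mathsf{fr}(S,P)\ \le\ 2\,w(P,\mathcal R).$$

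*Proof.* The second inequality is immediate. Since $U$ only shrinks, it suffices to prove the first at the moment when the test of $P$ fails in this phase. Let $\mathcal A$ be the set selected by that test, and call $S\in\mathcal R$ *close* if $\lambda u(S)>2\,\mathsf{fr}(S,P)$.

A close $S$ has $u(S)\ge1$, so $2^{-h}\le\lambda u(S)<2^h$. Hence some $r\in\Gamma$ satisfies $\lambda u(S)/2<r\le\lambda u(S)$. Then $\mathsf{fr}(S,P)<r$, and by Lemma 3.2(ii), $S$ is contained in some $S'\in L(P,r)$. As $u(S')\ge u(S)$, the entry $S'$ is affordable. The test therefore selected, from the trajectory of $S$, an entry with at least $u(S)$ live points.

The members of $\mathcal R$ come from different trajectories, so the close ones together contribute at most $\lambda\sum_{A\in\mathcal A}u(A)<1$ to the left-hand side. Every other $S\in\mathcal R$ contributes at most $2\,\mathsf{fr}(S,P)$. □

**Lemma 3.5.** *The output $\mathcal C$ satisfies $\mu(\mathcal C)\le(32h+1)\,\mu(\mathcal C^*)$ for every clustering $\mathcal C^*$.*

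*Proof.* For any $p\in\mathbb X$, Lemma 3.4 with $\lambda=1$, $P=\langle p\rangle$, and $\mathcal R=\{\langle p\rangle\}$ gives $u(\langle p\rangle)<1$. So no point is live at the end, and every point not covered by $\mathcal C$ was abandoned. It follows that $\mu(\mathcal C)$ is at most the total payment, which we bound phase by phase.

In the first phase $\lambda m<1$. Nothing is bought, and the penalties paid sum to less than $1$. The clustering $\mathcal C^*$ either contains a cluster, and so costs at least $1$, or pays every penalty. In both cases the first phase pays at most $\mu(\mathcal C^*)$.

Next, a phase with price $\lambda$ pays at most $2\lambda$ for each point it removes from $U$. This is clear for abandoned points. A purchase $(P,\mathcal A)$ removes exactly $k=\sum_{S\in\mathcal A}u(S)$ points. The test guarantees $1\le\lambda k$, and affordability with Lemma 3.2(i) gives $\sum_{S\in\mathcal A}\mathsf{fr}(S,P)\le\lambda k$. Hence $w(P,\mathcal A)\le2\lambda k$.

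Finally, consider the end of a phase with price $\lambda$. By Lemmas 3.1 and 3.4, a cluster $(P,\mathcal R)\in\mathcal C^*$ covers at most $8\,w(P,\mathcal R)/\lambda$ live points. By Step 1, each live point that $\mathcal C^*$ leaves uncovered adds more than $\lambda$ to $\mu(\mathcal C^*)$. Summing over these clusters and points gives
$$\lambda|U|\le8\,\mu(\mathcal C^*).$$
The following phase, if any, has price $2\lambda$, so it pays at most $4\lambda|U|\le32\,\mu(\mathcal C^*)$. There are $h$ phases after the first, and the lemma follows. □

Lemmas 3.3 and 3.5 give the main theorem.

**Theorem 3.6.** *Given $n$ arbitrary trajectories in $\mathbb R^2$ with $m\ge2$ points in total, and any $c_1,c_2,c_3\ge0$, a deterministic algorithm computes a $(32\log_2m+33)$-approximate subtrajectory clustering under the discrete Fréchet distance in $O(m^2\log^3m)$ time. The same holds in every metric space whose distances can be evaluated in constant time.*

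In particular, $\kappa$-packed trajectories admit an $O(\log^2m)$-approximation in $\tilde O(m^2)$ time, which is [1, Theorem 5.11].

## 4 CONCLUSION

Buying clusters at a doubling price yields a short proof of the approximation theorem of [1], with a better ratio and without packedness. The one property of the Fréchet distance that the greedy scan needs is supplied by Lemma 3.2: for each pathlet and radius, a linear number of subtrajectories contain all the others within that radius.

Since the argument makes no use of Euclidean geometry, it is natural to ask what geometry can add. In particular, we do not know whether packed trajectories admit a constant-factor approximation in polynomial time, or a polylogarithmic approximation in strongly subquadratic time.
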